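# Threshold Search in HetNets: The Optimal Convergence Time up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*— A controller that saves energy in a heterogeneous network (HetNet) must learn the traffic threshold at which each of its $K$ controls stops meeting the Quality of Service (QoS) requirement. For i.i.d. traffic on a finite grid and noiseless feedback, Ayala-Romero, Alcaraz, Zanella and Zorzi bounded the expected learning time by $3K/(2p_{\min})$, where $p_{\min}$ is the smallest probability of a traffic level. In the same model, we determine the optimal time, up to a universal constant, for every traffic distribution and every collection of thresholds. It is the sum of a local entropy term and a coupon collector term. The upper bound is attained by one strategy that knows neither the distribution nor the thresholds. The lower bound holds for strategies that know both, when the thresholds are assigned to the controls in random order. For distinct thresholds, the factor $K$ becomes $O(\log 2K)$. Our universal constant is large. Separately, for the whole class of strategies covered by the earlier bound, we replace $3/2$ by $1+o(1)$ as $K\to\infty$, which is optimal.**

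***Index Terms*— Online learning, threshold search, convergence time, instance optimality, heterogeneous networks.**

## I. Introduction

Switching off small cells reduces the consumption of a HetNet, but also its capacity. Each joint setting of the energy saving and interference coordination mechanisms, called a control, therefore meets the QoS requirement only below some traffic threshold. The BRETS algorithm of Ayala-Romero *et al.* [1] learns these thresholds on the operating network. At each stage, its Threshold Search component observes the traffic, applies one control, and sees whether the requirement was met.

The convergence guarantee of [1] concerns *appropriate* strategies, which apply a control with an unknown outcome whenever one exists. For i.i.d. traffic on a finite grid and noiseless feedback, [1, Lemma 1] states that the time $T$ needed to find all $K$ thresholds satisfies

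$$E[T]\le \frac32\,\frac{K}{p_{\min}}. \tag{1}$$

This is the cost of exploring the controls one after another. It gives no credit for running the searches concurrently, and it comes with no lower bound.

Finding the optimal time is difficult for three reasons. First, the searches compete for traffic levels that the controller cannot choose. Second, the levels that a search needs depend on its earlier outcomes, so delays propagate. Third, the probabilities of the levels may differ by many orders of magnitude, and searches waiting for rare levels should not hold back the others.

We address them with *Random Priority Threshold Search* (RPTS). It ranks the controls at random, lets each search claim only the central part of its remaining interval, and serves intervals of adjacent size classes at different stages. Within the model of (1), our contributions are:

- Two explicit quantities $\tau$ and $\kappa$ such that RPTS has $E[T]=O(\tau+\kappa)$ on every instance, without prior knowledge (Theorem 1).
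- The lower bound $E[T]\ge(\tau+\kappa)/4$ for every strategy and every instance, on average over the relabelings of the controls (Theorem 2). Consequently, RPTS solves the stochastic shortest path (SSP) problem posed in [1] within a universal factor, for every exchangeable prior on the thresholds.
- The bound $(K+\sqrt{2K\ln 2K}+\ln 2K)/p_{\min}$ for all appropriate strategies, with an optimal leading constant (Theorem 3).

Section II reviews earlier work and Section III gives the model. Section IV presents RPTS, and Section V states its guarantees. Section VI contains examples and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

The closest work is [1], from which we take the model and the notion of an appropriate strategy. It also formulates exploration as an SSP and proposes a maxmin index policy, without an approximation guarantee. We know of no later improvement of (1). Table I compares the results.

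TABLE I
BOUNDS ON THE EXPECTED CONVERGENCE TIME

| | Strategy | Upper bound | Lower bound |
|---|---|---|---|
| [1] | Any appropriate | $3K/(2p_{\min})$ | None |
| Theorem 3 | Any appropriate | $(1+o(1))K/p_{\min}$ | Same leading term, in the worst case |
| Theorems 1, 2 | RPTS | $O(\tau+\kappa)$ | $(\tau+\kappa)/4$, any strategy, random relabeling |

In noisy binary search [2] and in monotone thresholding bandits [3], the learner chooses the comparison point. Here it chooses only which search receives a given point. Villemaud *et al.* [4] rank items against randomly arriving thresholds. Their arriving thresholds are hidden and each can be compared with many items, so the items do not compete for them.

The time needed to see every level $K$ times is the double Dixie cup problem of Newman and Shepp [5]. Our Theorem 3(a) reduces to a problem of that kind and then uses two standard tools, Poisson embedding [6] and a maximal inequality for gamma variables [7].

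The proof of Theorem 1 also borrows ideas. Weight-balanced search and its relation to entropy appear in Mehlhorn [8]. Random priorities, and scales that shrink logarithmically from one to the next, are used in packet routing [9], [10]. Exponential potentials are standard in online load balancing [11]. Lemma 2 combines a packing condition of Carleson type [12] with the covering argument of the Hardy–Littlewood maximal inequality. Lemma 1 rests on a classical ratio bound for empirical distributions [13]. The routing results do not apply directly, because a search has no fixed route: its next request depends on the level that served it and on a hidden threshold.

## III. System Description and Problem Formulation

### A. System Model

*1) Traffic:* We take the traffic granularity as the unit, so the levels are $\Lambda=\{0,1,\dots,n+1\}$ with $n\ge1$. The values $\lambda_1,\lambda_2,\dots$ are i.i.d., with $P(\lambda_k=\lambda)=p_\lambda>0$. We write $p(A)=\sum_{\lambda\in A}p_\lambda$ and $[n]=\{1,\dots,n\}$. An *interval* is a set of consecutive elements of $[n]$.

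*2) Controls and feedback:* Each of the $K$ controls $u\in\mathcal U$ has a threshold $\theta_u\in\{1,\dots,n+1\}$. At stage $k$ the controller sees $\lambda_k$ and applies one control $u$. It observes a success if $\lambda_k<\theta_u$ and a failure otherwise. A strategy may be randomized and may use the whole history.

*3) Uncertainty regions:* Before stage $k$, let $l_k^u$ be the highest level at which $u$ has succeeded, initially $0$. Let $h_k^u$ be the lowest level at which it has failed, initially $n+1$. Define

$$x_k^u=\{\lambda: l_k^u<\lambda<h_k^u\},\qquad \mathcal H_k=\{u:\lambda_k\in x_k^u\}.$$

The convergence time $T$ is the number of stages until all the regions $x_k^u$ are empty.

*Definition 1 ([1]):* A strategy is *appropriate* if it applies a control in $\mathcal H_k$ at every stage with $\mathcal H_k\neq\emptyset$.

### B. Complexity of an Instance

The *critical levels* of $u$ are $\mathcal C_u=\{\theta_u-1,\theta_u\}\cap[n]$. Since $l_k^u<\theta_u\le h_k^u$, a nonempty region $x_k^u$ contains a level of $\mathcal C_u$. Such a level leaves the region only when $u$ is applied at exactly that level.

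Let $\mathcal C=\bigcup_u\mathcal C_u$, and let $p_{(1)}\le p_{(2)}\le\cdots$ be the probabilities of the levels in $\mathcal C$. Let $d_u$ be the number of controls with threshold $\theta_u$. For an interval $I$ that meets $\mathcal C$, put

$$\mathcal U_I=\{u:\mathcal C_u\cap I\ne\emptyset\},\qquad K_I=|\mathcal U_I|,\qquad H_I=\frac1{K_I}\sum_{u\in\mathcal U_I}\ln\frac{K_I}{d_u}.$$

Thus $H_I$ is the entropy of the empirical distribution of the thresholds in $\mathcal U_I$.

*Definition 2:* The *local entropy term* and the *coupon collector term* are

$$\tau=\max_{I:\,I\cap\mathcal C\neq\emptyset}\frac{K_I(1+H_I)}{p(I)},\qquad \kappa=\max_{1\le t\le|\mathcal C|}\frac{\ln(1+t)}{p_{(t)}}. \tag{2}$$

The first compares the information that must be gathered inside an interval with the rate at which the traffic visits it. The second measures the wait for every critical level to appear.

## IV. Proposed Scheme

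RPTS keeps a *working interval* for each control under search. It is updated like an uncertainty region, but only when that control is *served*, in the sense defined below.

### A. Windows, Classes and Labels

Suppose that a sample of $N$ traffic values has been recorded. Let $\nu(A)$ count the sample values in $A$, and let $F(\lambda)=\nu(\{1,\dots,\lambda\})$, with $F(0)=0$.

*1) Windows:* For $\lambda$ in an interval $J$, let $J_{<\lambda}$ and $J_{>\lambda}$ be the parts of $J$ on either side of $\lambda$. The *window* of $J$ is

$$W(J)=\{\lambda\in J:\ \nu(J_{<\lambda})\le\tfrac23\nu(J),\ \ \nu(J_{>\lambda})\le\tfrac23\nu(J)\}.$$

*2) Classes:* Let $z_0=1$, $z_1=2^8$, and $z_{i+1}=2^{\sqrt{z_i}}$ for $i\ge1$. Then $z_2=2^{16}$, $z_3=2^{256}$, and

$$z_{i+1}\ge z_i^2,\qquad z_{i+2}\ge 2^{z_i}\qquad(i\ge1). \tag{3}$$

The *class* of a nonempty interval $J$ is the least $i\ge0$ with $\nu(J)<z_{i+1}$.

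*3) Labels:* When a working interval $J$ starts in class $i$ or drops into it, it receives the *label*

$$c=(i,b),\qquad b=\lfloor F(\min J-1)/z_{i+1}\rfloor.$$

It keeps this label until it changes class or becomes empty. During that time it lies in the *cell*

$$X(c)=\{\lambda\in[n]:\ F(\lambda-1)\ge bz_{i+1},\ \ F(\lambda)<(b+2)z_{i+1}\}.$$

The cell is an interval with $\nu(X(c))<2z_{i+1}$. The *color* of the label is $(i\bmod3,\ b\bmod2)$, so there are six colors. Distinct labels with the same class and color have disjoint cells.

### B. Algorithm Operation

**Algorithm 1** RPTS

For $N=1,2,4,\dots$, run the following epoch of $3N$ stages.

1. **Sampling.** Record the traffic for $N$ stages, which defines $\nu$.
2. **Ranking.** Draw a uniformly random ordering of $\mathcal U$. Cut it into two lists, of lengths $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$.
3. **Search.** For each list in turn, set its working intervals to $[n]$ and repeat the following for $N$ stages.
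   - Observe $\lambda_k$ and draw an independent uniform color $\chi_k$.
   - Serve the first control $u$ in the list, if any, whose working interval $J$ has color $\chi_k$ and satisfies $\lambda_k\in W(J)$.
   - Replace that $J$ by $J_{>\lambda_k}$ if $\lambda_k<\theta_u$, and by $J_{<\lambda_k}$ otherwise.

If the served control belongs to $\mathcal H_k$, it is applied to the network. If it does not, its outcome is already known and the update needs no test. At every stage that is not used for such a test, including the sampling stages, RPTS applies any control of $\mathcal H_k$, or any control at all if $\mathcal H_k=\emptyset$.

These additional tests never modify the working intervals. Hence RPTS is appropriate, and each working interval contains the uncertainty region of its control. For fixed thresholds, the working intervals of different epochs evolve independently.

## V. Algorithm Analysis

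All the statements refer to the model of Section III.

### A. Bounds on the Expected Convergence Time

*Definition 3:* The sample is *accurate* if every interval $J$ that meets $\mathcal C$ satisfies

$$\tfrac12\nu(J)\le Np(J)\le2\nu(J),\qquad p(W(J))\ge\tfrac14p(J), \tag{4}$$

$$\max\{p(J_{<\lambda}),\,p(J_{>\lambda})\}\le\tfrac34p(J)\quad\text{for all }\lambda\in W(J). \tag{5}$$

*Lemma 1:* The sample is accurate with probability at least $1-4\sum_{\lambda\in\mathcal C}e^{-Np_\lambda/10800}$.

*Proof:* See Appendix A.

We measure the work that control $u$ has left in an interval $J$ by

$$\rho_u(J)=1+\log_{4/3}\frac{p(J)}{\pi_u(J)},\qquad \pi_u(J)=\min_{\lambda\in\mathcal C_u\cap J}p_\lambda,$$

with $\rho_u(J)=0$ if $\mathcal C_u\cap J=\emptyset$. This quantity can only increase when $J$ is enlarged.

We say that a set $B\subseteq[n]$ *crowds* $J$ if $p(J\cap B)>p(J)/16$. Let $g_u(B)$ be the maximum of $\rho_u(J)$ over the intervals crowded by $B$, or $0$ if there are none. The next lemma limits the total work that a set of occupied levels can hold up.

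*Lemma 2:* For every interval $I$ and every $B\subseteq[n]$,

$$\sum_{u}\rho_u(I)\le5\tau\,p(I),\qquad \sum_u g_u(B)\le160\,\tau\,p(B). \tag{6}$$

*Proof:* See Appendix B.

*Lemma 3:* Let $N\ge10^6(\tau+\kappa)$ and fix an accurate sample. Run the search step on a uniformly random list of $m\le\lceil K/2\rceil$ distinct controls. The probability that some working interval is nonempty after $N$ stages is at most $\sum_{\lambda\in\mathcal C}e^{-Np_\lambda/10^4}$.

*Proof:* See Appendix C.

*Theorem 1:* For every $K$, $n$, traffic distribution and threshold vector, RPTS satisfies

$$E[T]\le 2\cdot10^7\,(\tau+\kappa).$$

*Proof:* Let $N_0$ be the least power of two with $N_0\ge10^6(\tau+\kappa)$. For $N\ge N_0$ we have $Np_{(t)}\ge10^6\ln(1+t)$. Each of the two lists of an epoch is uniformly distributed. By Lemmas 1 and 3, an epoch with such an $N$ leaves a working interval nonempty with probability at most $6\sum_{t\ge1}(1+t)^{-90}<1/4$.

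The epochs up to and including $N_0$ last fewer than $6N_0$ stages in total. By independence,

$$E[T]\le6N_0+\sum_{t\ge1}4^{-t}\cdot3\cdot2^tN_0=9N_0<2\cdot10^7(\tau+\kappa).\qquad\square$$

A strategy tailored to one threshold vector only has to verify it. To obtain a lower bound for searching, we hide which control has which threshold and reveal everything else.

*Theorem 2:* Fix a traffic distribution and a multiset of $K$ thresholds, and assign the thresholds to the controls by a uniformly random permutation. Every strategy, even one that knows the distribution and the multiset, satisfies

$$E[T]\ge\max\{\tau/3,\ \kappa\}\ge(\tau+\kappa)/4.$$

*Proof:* See Appendix D.

The two theorems identify the factor that should replace $3K/2$ in (1).

*Corollary 1:* Let

$$\Gamma=\max_{I:\,I\cap\mathcal C\ne\emptyset}\frac{K_I(1+H_I)}{|I|}+\ln(1+|\mathcal C|).$$

RPTS has $E[T]=O(\Gamma/p_{\min})$. If $p_\lambda=p_{\min}$ for all $\lambda\in[n]$, then every strategy has $E[T]\ge\Gamma/(4p_{\min})$ in the setting of Theorem 2. If there are $s$ distinct thresholds and $d=\max_ud_u$, then

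$$\Gamma\le\min\{3K,\ 4d(1+\ln s)\}.$$

*Proof:* We have $\tau+\kappa\le\Gamma/p_{\min}$, with equality for the stated distributions. The controls in $\mathcal U_I$ have at most $|I|+1$ distinct thresholds. Hence $K_I\le\min\{K,2d|I|\}$ and $H_I\le\ln\min\{|I|+1,s\}$. Also $|\mathcal C|\le2s\le2K$. These facts give

$$\Gamma\le(1+\ln2)K+\ln(1+2K)\le3K,$$

$$\Gamma\le2d(1+\ln s)+\ln(3s)\le4d(1+\ln s).\qquad\square$$

### B. Stochastic Shortest Path Model

In the SSP of [1, Sec. V-B], the thresholds are drawn from a prior, independently of the traffic. Let $J^*$ be the infimum of $E[T]$ over all strategies that know this prior and the traffic distribution.

*Corollary 2:* If the prior is exchangeable, for instance if the thresholds are i.i.d., then

$$\tfrac14E[\tau+\kappa]\le J^*\le E[T_{\rm RPTS}]\le2\cdot10^7\,E[\tau+\kappa].$$

*Proof:* Given the multiset of thresholds, their assignment is uniform and $\tau+\kappa$ is fixed. Apply Theorems 1 and 2 and take expectations. $\square$

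### C. Arbitrary Appropriate Strategies

The last result keeps exactly the hypotheses of (1).

*Theorem 3:* (a) Every appropriate strategy satisfies

$$E[T]\le\frac{K+\sqrt{2K\ln(2K)}+\ln(2K)}{p_{\min}}. \tag{7}$$

(b) Suppose that $p_\lambda=p_{\min}$ for all $\lambda\in[n]$. For every threshold vector there is an appropriate strategy, depending on that vector, such that for all $0<\varepsilon<1$,

$$P\left(T\le\frac{(1-\varepsilon)K}{p_{\min}}\right)\le\left(\frac{e(K+n)}{n}\right)^{n}e^{-\varepsilon^2K/2}.$$

In particular, this strategy has $E[T]\ge(1-o(1))K/p_{\min}$ as $K/n\to\infty$.

*Proof:* See Appendix E.

Bound (7) is smaller than (1) for $K\ge55$, and it applies to RPTS as well. Part (b) shows that its leading constant is optimal. It also shows that Theorem 1 cannot hold for all appropriate strategies.

## VI. Examples

Table II evaluates the bounds up to universal constants. The first three rows follow from Corollary 1.

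In the last row, $p_\lambda=2^{-\lambda-1}$ on $[n]$, the two end levels share the remaining probability equally, and $2^{n-\theta}$ controls have threshold $\theta$ for each $\theta\in[n]$. Then $K=2^n-1$ and $p_{\min}=2^{-n-1}$. Every interval has $K_I/p(I)\le2^{n+2}$ and $H_I\le2\ln2$, and $\kappa=\Theta(2^n)$.

TABLE II
ORDER OF THE CONVERGENCE TIME

| Traffic | Thresholds | Bound (1) | $\tau+\kappa$ |
|---|---|---|---|
| Uniform | All equal | $nK$ | $nK$ |
| Uniform | All distinct | $nK$ | $n\ln(2K)$ |
| Uniform | Every value equally often | $nK$ | $K\ln(2n)$ |
| Geometric | Geometric multiplicities | $K^2$ | $K$ |

We have not optimized the constant in Theorem 1, and at the network sizes simulated in [1] the useful numerical bound is (7). For the $280$ controls used there, it lowers $420/p_{\min}$ to $346/p_{\min}$.

## VII. Conclusion

For i.i.d. traffic on a finite grid and noiseless feedback, the optimal expected time to find all the thresholds, averaged over relabelings of the controls, has order $\tau+\kappa$. One appropriate strategy attains this order on every instance without prior knowledge. For arbitrary appropriate strategies, the worst case is $(1+o(1))K/p_{\min}$.

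Several questions remain. We do not know whether the maxmin policy of [1] attains the optimal order. It would also be useful to reduce the constant in Theorem 1, and to treat noisy feedback and correlated traffic.

## Appendix A: Proof of Lemma 1

Fix $\lambda\in\mathcal C$, and let $A_1=\{\lambda\}\subset A_2\subset\cdots$ be the intervals with left endpoint $\lambda$. Given $\nu(A_{t+1}),\nu(A_{t+2}),\dots$, the count $\nu(A_t)$ is binomial with parameters $\nu(A_{t+1})$ and $p(A_t)/p(A_{t+1})$. Hence $\nu(A_t)/(Np(A_t))$ is a martingale as $t$ decreases.

Doob's maximal inequality, applied to exponentials of this martingale, extends the Chernoff bounds for $\nu(A_1)$ to the whole sequence:

$$P\left(\max_t\left|\frac{\nu(A_t)}{Np(A_t)}-1\right|>\frac1{60}\right)\le2e^{-Np_\lambda/(3\cdot60^2)}.$$

The same holds for the intervals with right endpoint $\lambda$. So, with the stated probability, every interval with a critical endpoint has relative error at most $1/60$. Assume this event.

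Let $J$ contain a critical level $\lambda$. The indicator of any interval $A\subseteq J$ is a signed sum of at most three indicators of subintervals of $J$ with endpoint $\lambda$. Therefore

$$|\nu(A)-Np(A)|\le Np(J)/20.$$

Taking $A=J$ gives the first part of (4).

The window $W(J)$ is obtained from $J$ by deleting an initial and a final segment, each of count at most $\nu(J)/3$. Thus $p(W(J))\ge(\frac13\cdot\frac{19}{20}-\frac1{20})p(J)\ge\frac14p(J)$. Finally, each side of a level of $W(J)$ has probability at most $(\frac23\cdot\frac{21}{20}+\frac1{20})p(J)=\frac34p(J)$. $\square$

## Appendix B: Proof of Lemma 2

For the first inequality we may assume that $I$ meets $\mathcal C$. If $\lambda\in\mathcal C_u$, then (2) applied to $\{\lambda\}$ gives $d_u\le\tau p_\lambda$. Hence $\pi_u(I)\ge d_u/\tau$ for $u\in\mathcal U_I$.

Put $a=1/\ln(4/3)>1$ and $v=\tau p(I)/K_I$, so that $v\ge1+H_I$. Then

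$$\sum_u\rho_u(I)\le a\sum_{u\in\mathcal U_I}\left(1+\ln\frac{\tau p(I)}{d_u}\right)=aK_I(1+H_I+\ln v)\le a\left(1+\frac1e\right)K_Iv\le5\tau p(I).$$

For the second inequality, let $D$ be the union of the intervals crowded by $B$. A minimal subfamily of these intervals with union $D$ covers each level at most twice. Therefore $p(D)\le2\cdot16\,p(B)$.

Every crowded interval lies in a maximal interval $I$ of $D$. By the monotonicity of $\rho_u$, we have $g_u(B)\le\sum_I\rho_u(I)$, where $I$ ranges over these maximal intervals. Summing over $u$ gives $\sum_ug_u(B)\le5\tau p(D)\le160\tau p(B)$. $\square$

## Appendix C: Proof of Lemma 3

Number the stages of the search step from $1$, and let it run indefinitely. Let $\sigma_1,\dots,\sigma_m$ be the list, and let $J_k^j$ be the working interval of position $j$ before stage $k$. When nonempty, it contains a critical level of $\sigma_j$. We use two properties of the priority rule.

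- The evolution of positions $1,\dots,j-1$ is a function of $\sigma_1,\dots,\sigma_{j-1}$ and the pairs $(\lambda_k,\chi_k)$. Given these variables, $\sigma_j$ is uniform on $K-j+1\ge K/2$ controls.
- All the intervals eventually become empty, almost surely. Indeed, the first nonempty one is served with probability at least $p_{\min}/6$ at each stage.

We give each label a deadline, show that the deadlines are short, and bound the probability that one is missed.

*Step 1 (Deadlines):* Call a label $c=(i,b)$ *live* if $z_i\le N$ and $X(c)$ meets $\mathcal C$. There are finitely many live labels, and only they can occur. From now on all labels are live. Define

$$Y(c)=\{\lambda\in[n]:(b-1)z_{i+1}\le F(\lambda)<(b+3)z_{i+1}\}\supseteq X(c),$$

$$\phi(c)=\min_{\lambda\in\mathcal C\cap Y(c)}Np_\lambda,\qquad \xi(c)=\max\{z_i/2,\ \phi(c)\}.$$

By (4),

$$\phi(c)\le Np(X(c))\le4z_{i+1}, \tag{8}$$

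$$Np(J)\ge\xi(c)\quad\text{for every working interval $J$ with label $c$.} \tag{9}$$

Say that $c'=(i',b')$ is *above* $c$ if $i'>i$ and $X(c')\cap X(c)\neq\emptyset$. In that case $Y(c)\subseteq Y(c')$. To see this, note that on $Y(c)$ the function $F$ differs from its value at a common level of the two cells by less than $3z_{i+1}\le z_{i'+1}$. It follows that $\phi(c')\le\phi(c)$.

Put $\gamma=8000\tau/K$ and define, starting from the highest class,

$$y(c)=\frac{200N}{\xi(c)}\left(2\ln z_{i+1}+\frac{\phi(c)}{10^4}\right),\qquad L(c)=y(c)+\max_{c'\text{ above }c}L(c'),$$

where an empty maximum is $0$. We call $c$ *late* if some position $j$ has label $c$ at a stage $k>L(c)+\gamma j$.

*Step 2 (The deadlines are short):* Each $L(c)$ is the sum of $y$ along a chain $c_0,c_1,\dots$ in which each label is above the preceding one. Let the classes of the chain be $i_0<i_1<\cdots$.

Every label has $\xi\ge Np_{(1)}\ge10^6\ln2$, and $\ln(z_1z_2z_3)=280\ln2$. Using this for the classes $i\le2$, and $\xi\ge z_i/2$ for the others,

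$$\sum_t\frac{2\ln z_{i_t+1}}{\xi(c_t)}\le\frac{560}{10^6}+\sum_{i\ge3}\frac4{\sqrt{z_i}}<10^{-3}.$$

Next, $\phi(c_t)\le\xi(c_t)$, and $\phi(c_t)\le\phi(c_0)\le4z_{i_0+1}$ by Step 1. We use the first bound for $t\le1$ and the second for $t\ge2$. By (3),

$$\sum_t\frac{\phi(c_t)}{\xi(c_t)}\le2+\sum_{i\ge i_0+2}\frac{8z_{i_0+1}}{z_i}\le3.$$

Hence $L(c)+\gamma m\le0.26N+8000\tau<N/2$. If no label is late, all the working intervals are therefore empty after $N$ stages.

*Step 3 (Interference with one label):* Fix $c=(i,b)$ in this step and the next. Put $L_0=L(c)-y(c)$ and $k_j=\lfloor L_0+\gamma j\rfloor+1$.

Let $G_j$ be the event that, for every $j'\le j$, the interval $J^{j'}_{k_{j'}}$ is disjoint from $X(c)$ or has class at most $i$. These events decrease in $j$, and $G_0$ is the sure event. If no label above $c$ is late, then $G_m$ holds.

Let $\mathcal F_k$ be generated by the whole list and the pairs $(\lambda_{k'},\chi_{k'})$ with $k'<k$. Then $G_j\in\mathcal F_{k_j}$. Since intervals only shrink, on $G_j$ position $j$ cannot newly acquire label $c$ after stage $k_j$ has begun.

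We next confine the much lower classes to a small deterministic set $Z$. If $i\le2$, let $Z=\emptyset$. Otherwise put $z=z_{i-2}\ge256$, and let $Z$ be the union of all intervals $J$ that meet $\mathcal C$ and have $\nu(J)<z$. Every working interval of class at most $i-3$ lies in $Z$.

By (4), each interval in this union has $Np(J)\le2z$, so it contains a critical level with $Np_\lambda\le2z$. If there are $t\ge1$ such levels, then $\ln(1+t)\le\kappa p_{(t)}\le2\kappa z/N\le z/4$. The intervals of the union that contain a given level are covered by two of them. Thus, by (3),

$$Np(Z)\le4ze^{z/4}\le2^z/32\le z_i/32.$$

By (9), $p(Z)\le p(J)/16$ for every working interval $J$ with label $c$.

Now let $k\ge k_j$ and suppose that $G_{j-1}$ holds. Consider a position $j'<j$ that has the color of $c$ at stage $k$ and whose window meets $X(c)\setminus Z$. We claim that its label is $c$. Its class is congruent to $i$ modulo $3$. The class cannot exceed $i$, because of $G_{j-1}$, and it cannot be $i-3$ or less, by the choice of $Z$. So the class is $i$, and the disjointness of cells proves the claim.

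Let $B_k^j$ be the union of the windows of the positions $j'<j$ that have label $c$ at stage $k$, with $Z$ removed. Let $S_k^j$ indicate that position $j$ has label $c$ at stage $k$ and is served at that stage. For $k\ge k_j$, the claim has two consequences.

First, on $G_{j-1}$, a stage with the color of $c$ and with $\lambda_k\in B_k^j$ serves an earlier position with label $c$. Therefore

$$E\big[\mathbb I_{G_{j-1}}\,p(B_k^j)\big]\le6\sum_{j'<j}E\big[\mathbb I_{G_{j'}}S_k^{j'}\big]. \tag{10}$$

Second, suppose that $G_j$ holds, that $J=J_k^j$ has label $c$, and that $B_k^j$ does not crowd $J$. Position $j$ is served whenever the color matches and $\lambda_k\in W(J)\setminus(B_k^j\cup Z)$. By (4),

$$E[S_k^j\mid\mathcal F_k]\ge\frac16\left(\frac14-\frac1{16}-\frac1{16}\right)p(J)=\frac{p(J)}{48}. \tag{11}$$

*Step 4 (An exponential potential):* Put $q=\xi(c)/N\le1$ and $\eta=q/200$. If $J=J_k^j$ has label $c$, define

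$$r_k^j=1+\log_{4/3}\frac{p(J)}{\max\{q,\ \pi_{\sigma_j}(J)\}}.$$

Otherwise let $r_k^j=0$. In the first case, (9) and the inequality $1+\log_{4/3}v\le2v$ for $v\ge1$ give

$$1\le r_k^j\le\min\{\rho_{\sigma_j}(J),\ 2p(J)/q\}. \tag{12}$$

By (5), a service multiplies $p(J)$ by at most $3/4$, and it cannot decrease $\pi_{\sigma_j}(J)$. So a service under label $c$ lowers $r^j$ by at least one, whether or not the label is kept. On $G_j$ the label is not newly acquired, and hence $S_k^j\le r_k^j-r_{k+1}^j$ for all $k\ge k_j$.

Let $w_j(k)=e^{\eta(k-L_0-\gamma j)}$, so that $w_j(k_j)\le2$ and $w_j(k)-w_j(k-1)\le\eta\,w_j(k)$. Fix an integer $M\ge k_m$ and define the finite quantities

$$a_j=E\Big[\mathbb I_{G_j}\sum_{k=k_j}^Mw_j(k)S_k^j\Big],\qquad A=\sum_{j=1}^ma_j.$$

Summation by parts gives

$$a_j\le2E[r^j_{k_j}]+\eta\sum_{k=k_j}^Mw_j(k)\,E[\mathbb I_{G_j}r_k^j]. \tag{13}$$

We split the last expectation according to whether $B_k^j$ crowds $J_k^j$. By (11) and (12), the uncrowded part is at most $(96/q)E[\mathbb I_{G_j}S_k^j]$.

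By (12), the crowded part is at most $E[\mathbb I_{G_{j-1}}g_{\sigma_j}(B_k^j)]$. Both $G_{j-1}$ and $B_k^j$ are determined by the evolution of the earlier positions. We may therefore average over $\sigma_j$, and then (6) and (10) yield

$$E\big[\mathbb I_{G_{j-1}}g_{\sigma_j}(B_k^j)\big]\le\frac{320\tau}{K}E\big[\mathbb I_{G_{j-1}}p(B_k^j)\big]\le\frac{1920\tau}{K}\sum_{j'<j}E\big[\mathbb I_{G_{j'}}S_k^{j'}\big].$$

For $j'<j$ we have $k_{j'}\le k_j$ and $w_j(k)=e^{-\eta\gamma(j-j')}w_{j'}(k)$. Substituting in (13),

$$a_j\le2E[r^j_{k_j}]+0.48\,a_j+\frac{1920\,\tau\eta}{K}\sum_{j'<j}e^{-\eta\gamma(j-j')}a_{j'}.$$

We now sum over $j$. The controls $\sigma_j$ are distinct, so (12) and (6) give $\sum_jr^j_{k_j}\le\sum_u\rho_u(X(c))\le5\tau p(X(c))$. Also $\eta\sum_{t\ge1}e^{-\eta\gamma t}\le1/\gamma$. Therefore

$$A\le10\tau p(X(c))+0.48A+0.24A.$$

Together with (8), this gives $A\le40\tau p(X(c))\le160\tau z_{i+1}/N\le z_{i+1}$. By monotone convergence, the bound also holds for $M=\infty$.

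If $c$ is late, then almost surely some position $j$ is served under label $c$ at a stage $k>L(c)+\gamma j$. At that stage $w_j(k)\ge e^{\eta y(c)}$. Markov's inequality gives

$$P(G_m\text{ holds and }c\text{ is late})\le z_{i+1}e^{-\eta y(c)}=\frac{e^{-\phi(c)/10^4}}{z_{i+1}}. \tag{14}$$

*Step 5 (Union bound):* If some label is late, choose a late label of highest class. No label above it is late, so the event in (14) occurs for it.

For each $i$, a level belongs to $Y(i,b)$ for at most four values of $b$. The sum of (14) over all live labels is therefore at most

$$\sum_{i\ge0}\frac4{z_{i+1}}\sum_{\lambda\in\mathcal C}e^{-Np_\lambda/10^4}\le\sum_{\lambda\in\mathcal C}e^{-Np_\lambda/10^4}.$$

Step 2 completes the proof. $\square$

## Appendix D: Proof of Theorem 2

Assume $E[T]<\infty$. Each of the $t$ least likely critical levels must appear by stage $T$. While $i$ of them are unseen, a stage shows a new one with probability at most $ip_{(t)}$. Hence

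$$E[T]\ge\sum_{i=1}^t\frac1{ip_{(t)}}\ge\frac{\ln(1+t)}{p_{(t)}},$$

and so $E[T]\ge\kappa$.

Now fix an interval $I$ that meets $\mathcal C$, and let $V$ count the stages $k\le T$ with $\lambda_k\in I$. The event $\{T\ge k\}$ is independent of $\lambda_k$, so $E[V]=p(I)E[T]$. Each control in $\mathcal U_I$ must be applied at a level of $I$, so $V\ge K_I$.

Condition on the traffic sequence, the internal randomness of the strategy, the set $\mathcal U_I$, and the thresholds of the controls outside it. The assignment of thresholds within $\mathcal U_I$ is then uniform on $Q$ possibilities, where $Q$ is the multinomial coefficient of their multiplicities. The bounds $(t/e)^t\le t!\le t^t$ give $\ln Q\ge K_I(H_I-1)$.

All these thresholds lie between $\min I$ and $\max I+1$. The outcome of a test at a level outside $I$ is therefore the same under all $Q$ assignments. It follows that the run is determined by the binary string of outcomes at levels in $I$, which has length $V$.

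These $Q$ strings form a prefix code. Indeed, if one were a prefix of another, the two runs would agree until the first ended. All thresholds are determined at that point, so the two assignments would coincide. The entropy bound for prefix codes now gives $E[V]\ge\log_2Q$. Thus

$$K_I(1+H_I)=2K_I+K_I(H_I-1)\le(2+\ln2)E[V]\le3p(I)E[T].$$

Maximizing over $I$ yields $E[T]\ge\tau/3$. $\square$

## Appendix E: Proof of Theorem 3

*Part (a):* Under an appropriate strategy, each appearance of a level removes it from one region, unless it is already absent from all of them. A nonempty region contains a critical level. Hence $T\le T'$, where $T'$ is the first stage by which every critical level has appeared $K$ times.

Place the stages at the points of an independent Poisson process of rate one. The time of stage $T'$ has mean $E[T']$. It equals $\max_{\lambda\in\mathcal C}R_\lambda/p_\lambda$, where each $R_\lambda$ is gamma distributed with shape $K$ and rate one. For $0<t<1$,

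$$\ln E\big[e^{t(R_\lambda-K)}\big]=K(-\ln(1-t)-t)\le\frac{Kt^2}{2(1-t)}.$$

Since $|\mathcal C|\le2K$, Jensen's inequality gives

$$E\Big[\max_{\lambda\in\mathcal C} R_\lambda\Big]\le K+\frac{\ln(2K)}t+\frac{Kt}{2(1-t)}.$$

Choosing $t/(1-t)=\sqrt{2\ln(2K)/K}$ proves (7).

*Part (b):* Number the controls so that $\theta_1\le\dots\le\theta_K$, and always apply the control of lowest index in $\mathcal H_k$. We claim that $\lambda_1,\dots,\lambda_T$ contains a nondecreasing subsequence $v_1,\dots,v_K$ with values in $[n]$.

We construct it backwards, in such a way that $v_u\ge\min\{\theta_u,n\}$ and control $u$ is selected from $\mathcal H_k$ at the stage of $v_u$. To start, the critical level $v_K=\min\{\theta_K,n\}$ is removed from the region of control $K$ by a test at that level.

Suppose that $v_u$ has been chosen, with $u>1$. By the priority rule, $v_u$ had left the region of control $u-1$ at an earlier stage. Let $v_{u-1}$ be the traffic at that stage. If $\theta_{u-1}\le v_u$, the removal was caused by a failure, so $\theta_{u-1}\le v_{u-1}\le v_u$. Otherwise $\theta_{u-1}=n+1$ and $v_{u-1}=v_u=n$. This proves the claim.

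There are at most $\binom{K+n}{n}\le(e(K+n)/n)^n$ nondecreasing words of length $K$ over $[n]$. Let $t=\lfloor(1-\varepsilon)K/p_{\min}\rfloor$. Matching letters greedily shows that a given word is a subsequence of $\lambda_1,\dots,\lambda_t$ with probability $P(\mathrm{Bin}(t,p_{\min})\ge K)$. By the Chernoff bound, this is at most $((1-\varepsilon)e^{\varepsilon})^K\le e^{-\varepsilon^2K/2}$.

A union bound gives the stated inequality. For fixed $\varepsilon$, its right side tends to zero as $K/n\to\infty$. $\square$
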